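# A LOWER BOUND FOR STEEPEST DESCENT WITH DETERMINISTIC MONOTONE LINE SEARCHES AND HÖLDER CONTINUOUS GRADIENTS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Burachik, Graña Drummond, Iusem and Svaiter proved that steepest descent with a general backtracking test converges for every continuously differentiable convex function that has a minimizer. We ask how fast any monotone line search can be when the gradient is only $\nu$-Hölder continuous, $0<\nu<1$. For their method with a constant first trial step, the worst-case error after $N$ steps has exact order $N^{-\nu}$. Our main result covers every deterministic stepsize rule that never increases the objective and uses only the gradients at the iterates and the restrictions of the objective to the search halflines. For large $N$ and dimension at least $N^2$, its worst-case error is at least of order $N^{-2\sqrt{5\nu}-6\nu}$. This exponent tends to zero with $\nu$, whereas a suitable constant step, which may increase the objective, always gives a best iterate with error $O(N^{-1/2})$.

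**Keywords:** Convex programming, steepest descent method, line searches, Hölder continuity, lower bounds.

**AMS Classification numbers:** 90C25, 90C30, 90C60.

## §1 Introduction

The steepest descent method moves from $x^k$ to $x^k-\lambda_k\nabla f(x^k)$, and the classical procedures for choosing $\lambda_k$ all insist that $f$ should not increase. Burachik, Graña Drummond, Iusem and Svaiter [**4**] introduced a family of backtracking procedures indexed by a function $\psi$. For convex, continuously differentiable $f$ with a minimizer, they proved that the whole sequence converges to a minimizer. No Lipschitz condition on $\nabla f$ is needed. Kiwiel and Murty [**9**] extended the result to quasiconvex functions. Neither paper gives a rate.

A natural scale on which to look for one is that of convex functions with $\nu$-Hölder gradient. Two different rates are known there for gradient steps. Descent methods with steps adapted to the Hölder condition have error $O(N^{-\nu})$ after $N$ steps (Bredies [**3**], see also [**14**]). Nesterov's universal primal gradient method [**11**], whose line search tolerates small increases of $f$, has error $O(N^{-(1+\nu)/2})$. As $\nu\to0$ the first exponent vanishes and the second does not. This gap is pointed out in [**12**], where the rate $N^{-\nu}$ is obtained for an adaptive method without line search.

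The freedom in [**4**] suggests that a better test $\psi$, or a more elaborate search, might close the gap while keeping the descent property. The purpose of this paper is to show that for small $\nu$ it cannot. We first check that every $\psi$ gives the rate $N^{-\nu}$, which is sharp when the first trial step is constant (Theorem 1). We then consider any deterministic rule that knows the gradients at the iterates, knows $f$ on each entire search halfline, and does not increase $f$. For large $N$ and in dimension at least $N^2$, we prove a worst-case lower bound of order $N^{-2\sqrt{5\nu}-6\nu}$ (Theorem 2). A slightly finer form of the bound shows that for $\nu\le1/100$ every such rule is slower, by a power of $N$, than the best iterate of a constant step method.

The general lower bound for first-order methods on this class has order $N^{-(1+3\nu)/2}$ ([**10**], [**6**]). Its exponent stays above $1/2$, so it does not detect this effect. The recent sharp lower bounds for gradient descent (see [**8**] and its references) concern Lipschitz gradients and steps fixed in advance. Examples in which particular line searches fail are known for nonsmooth convex functions ([**13**], [**1**]) and, as regards convergence of the iterates, for smooth ones [**2**].

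We use the resisting oracle idea of Nemirovsky and Yudin [**10**], in which the function is built while the method runs. Two difficulties are special to our setting. The rule sees whole halflines, so later modifications must leave $f$ unchanged on all of them. Moreover, the rule may climb an obstacle back to its previous level and use the height gained to take longer steps afterwards. We handle the first difficulty with perturbations whose lack of convexity is offset by curvature along the last step. We handle the second with two-dimensional obstacles that become permanently inactive after a controlled time. These are related to the finite termination of the relaxation method on obtuse cones (Goffin [**5**]).

## §2 The Algorithms

Let $0<\nu<1$. Denote by $\mathcal P_\nu(n)$ the set of pairs $(f,x^0)$ such that $f:\mathbf R^n\to\mathbf R$ is convex and differentiable, has a minimizer $x^*$ with $\|x^0-x^*\|\le1$, and satisfies

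$$\|\nabla f(x)-\nabla f(y)\|\le\|x-y\|^\nu\qquad\text{for all }x,y. \tag{1}$$

Other values of the two constants reduce to these by scaling. We write $f^*=f(x^*)$. All methods have the form

$$x^{k+1}=x^k-\lambda_k\nabla f(x^k),\qquad\lambda_k\ge0, \tag{2}$$

and we call $\lambda_k$ the *length* of step $k$.

**Algorithm B** (backtracking, [**4**]). Let $\psi:\mathbf R_+\to\mathbf R$ be convex and continuously differentiable, with $\psi(0)=0$, $\psi'(0)<1$ and $\liminf_{u\to0^+}\psi(u)/u^2>0$. Fix $0<\delta_1<\delta_2$. From a first trial step $\bar\lambda\in(\delta_1,\delta_2)$, take as $\lambda_k$ the largest $u\in\{\bar\lambda,\bar\lambda/2,\bar\lambda/4,\dots\}$ such that

$$f(x^k-u\nabla f(x^k))\le f(x^k)-\psi(u)\|\nabla f(x^k)\|^2. \tag{3}$$

**Algorithm C** (constant step). Given $N$, take $\lambda_k=\frac13(3/N)^{(1-\nu)/2}$.

**Definition 1:** Put $\varphi_i(\lambda)=f(x^i-\lambda\nabla f(x^i))$ for $\lambda\ge0$. The *record* at step $k$ is the list $(x^i,\nabla f(x^i),\varphi_i)_{i\le k}$. A *descent rule* is a map that assigns to each record a number $\lambda_k\ge0$ with $\varphi_k(\lambda_k)\le\varphi_k(0)$.

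A rule may depend on $\nu$, $n$ and $N$, and need not be continuous or computable. If it is undefined on some records, we complete it by $\lambda_k=0$.

**Example 1:** Algorithm B is a descent rule for every $\psi$, with first trial steps computed in any way from the record.

**Example 2:** So are the Goldstein and Wolfe searches, exact minimization, the regularized search of [**7**], and the choice of the largest $u$ satisfying (3), provided that all choices are made deterministically from the record.

## §3 Preliminary Results

In §3 and §4 we fix an integer $m\ge2$, an integer $b$ that is sufficiently large in terms of $m$, and a positive integer $N<b^m$. The letter $C$ denotes constants depending only on $m$. Put

$$D=10m,\qquad\tau=(100Db^3)^{-1/2},\qquad R_0=2\cdot10^5D^2b^3 .$$

Let $\sigma(t)$ equal $0$ for $t\le0$, $t^2/2$ on $[0,1]$, and $t-1/2$ for $t\ge1$. Note that $\sigma(t)\ge t-1/2$ for all $t$.

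Let $\chi(t)$ equal $0$ for $t\le0$, $2t^2$ on $[0,\frac12]$, $1-2(1-t)^2$ on $[\frac12,1]$, and $1$ for $t\ge1$. Then $|\chi'|\le2$, $|\chi''|\le4$ and $\chi'^2\le8\chi$.

**Definition 2:** A *trap* has two coordinates $(p,q)$ and positive parameters $a,R,e,\Delta$, with $1/b\le a^2\le1$ and $R\ge1$. Put $\kappa=a^2+\tau^2$, $g=R/\tau$ and $H=a^2/\tau^2$. Given an input $z\in[0,1]$, set

$$\zeta=\kappa ez-ap-\tau q,\qquad w=gq-R(e+\Delta).$$

The trap is *running* if $\zeta>0\ge w$, *pressed* if $w>0\ge\zeta$, and *dead* if $\zeta,w\le0$. A *contact* is a step that takes it from running to pressed.

The gentle slope of $\sigma(\zeta)$ drives the point towards the steep wall $\sigma(w)$. Short steps stop in the flat region between the two, while long steps hit the wall.

**Proposition 1.** *Let $z=1$ and make at most $N$ gradient steps on $\sigma(\zeta)+\sigma(w)$ from $p=q=0$. Write $t_k=\sum_{i<k}\lambda_i$.*

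*i) The trap is always running, pressed or dead, and a dead trap stays dead. A step from the pressed state does not increase $w$ or decrease $\zeta$.*

*ii) The $i$-th contact has length greater than $H^{i-1}\Delta$. After a contact of length $\lambda$ we have $w\le R\lambda$ and $\zeta\ge-\kappa\lambda$. After a step of length $\lambda$ from the pressed state we have $\zeta\le R\lambda$.*

*iii) If the trap is running at iterates $i,\dots,k$, then $t_k-t_i\le\zeta^i/\kappa+Nb$. If it is pressed at all of them, then $t_k-t_i\le w^i/g^2+Nb$.*

*iv) If $t_k\le e-b$, then $w^{k+1}=R(t_{k+1}-e-\Delta)$.*

**Proof:** Put $\theta=\sigma'(\zeta)$, $\eta=\sigma'(w)$ and $u=p/a$. A step of length $\lambda$ gives

$$u^+=u+\theta\lambda,\qquad\zeta^+=\zeta-\kappa\theta\lambda+R\eta\lambda,\qquad w^+=w+R\theta\lambda-g^2\eta\lambda . \tag{4}$$

We also have the identity

$$\zeta+(\tau/g)w=-a^2(u-e)-\tau^2\Delta . \tag{5}$$

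Up to and including the first iterate with $w>0$, we have $\zeta=\kappa(e-u)$ and $w=R(u-e-\Delta)$. The step that first makes $w$ positive therefore takes $u$ from below $e$ to above $e+\Delta$. From then on (5) is negative, so $\zeta$ and $w$ are never both positive. Now (i) follows from (4).

The first contact has length greater than $\Delta$ and leaves $u-e>\Delta$. At the start of a later contact $\zeta>0$, so (5) gives $-w>(g/\tau)a^2(u-e)$. Since $w^+>0$, we get $\theta\lambda>H(u-e)$, and hence also $u^+-e>H(u-e)$. This proves the first claim of (ii). The others follow from (4).

For (iii), consider the steps between two running iterates. Those starting with $\zeta\ge1$ lower $\zeta$ by $\kappa\lambda$, so their total length is at most $\zeta^i/\kappa$. The others have $\zeta^+=\zeta(1-\kappa\lambda)>0$, so each has length less than $1/\kappa\le b$. The pressed case is the same, with $g^2$ in place of $\kappa$.

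For (iv), induction gives $u=t_i$ and $\zeta\ge\kappa b\ge1$ at every iterate $i\le k$. ∎

**Definition 3:** A *block* of scale $\Lambda\ge1$ has the constants $T=b\Lambda$ and $M=30DbT$. It consists of one *clock* coordinate $s$ and the following traps, on separate coordinates:

- $b$ *light* traps, with $a^2=1/b$, $R=R_0$, $\Delta=\Lambda$ and $e=\Lambda,2\Lambda,\dots,b\Lambda$;
- three *heavy* traps, with $a=1$, $R=4D$ and $e=\Delta\in\{2T,\,8T,\,27DbT\}$.

The light traps will limit the steps. The heavy ones will force the light ones to die before much longer steps become possible. For large $b$, sums over the traps of a block satisfy

$$\sum\kappa\le5,\qquad3T+\sum\kappa e\le M. \tag{6}$$

Consider a finite rooted tree of blocks on disjoint sets of coordinates of $\mathbf R^n$, none containing $x_1$. We call it *admissible* if the children $P$ of each block $Q$ carry pairwise disjoint intervals $I_P=(s_P,s_P+\ell_P)\subset(0,T_Q/2)$ with

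$$M_P\le\frac{\ell_P^2}{128\,T_Q}. \tag{7}$$

Let $y_Q$ collect the coordinates of $Q$ and its descendants. For $z\in[0,1]$ define recursively

$$F_Q(z,y_Q)=\sigma(Tz-s)+T\sigma\Big(z-\frac sT\Big)+\sum_{\text{traps of }Q}\sigma(\zeta)+\sum_{\text{children }P}\big[F_P(z_P,y_P)-F_P(z_P,0)\big], \tag{8}$$

where the input of the child $P$ is

$$z_P=\chi(2z-1)\,\chi\big((s-s_P)/\ell_P\big).$$

The root $Q_*$ receives the input $1$. Finally, put

$$F=-x_1+F_{Q_*}(1,y_{Q_*})-F_{Q_*}(1,0),\qquad W=\sum_{\text{all traps}}\sigma(w),\qquad\Phi=F+W .$$

**Proposition 2.** *For an admissible tree, $F$ and $W$ are convex and continuously differentiable, and $|\partial F/\partial s|\le3$ for every clock $s$. If there are at most $b^m$ blocks, then $\nabla\Phi$ is Lipschitz with constant $Cb^{m+8}$.*

**Proof:** All these functions are continuously differentiable and piecewise polynomial along lines. It is therefore enough to estimate second derivatives along lines, away from finitely many points. Convexity of $W$ is clear. We prove, from the leaves upwards, that

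$$|\partial_zF_Q|\le M_Q\qquad\text{and}\qquad F_Q+M_Qz^2\ \text{ is convex in }(z,y_Q). \tag{9}$$

By (7), $\sum_PM_P\le T/512$. Hence $|\partial_zF_Q|\le2T+\sum\kappa e+8\sum_PM_P\le M$ by (6).

Take a segment with velocities $\dot z,\dot s$, and for a child $P$ put $X=4\dot z^2+\mathbf 1_{I_P}(s)\,\dot s^2/\ell_P^2$. The bounds on $\chi$ give

$$\dot z_P^2\le16z_PX,\qquad|\ddot z_P|\le8X .$$

The function $\phi(z)=F_P(z,0)=\sigma(T_Pz)+T_P\sigma(z)+\sum\sigma(\kappa ez)$ satisfies $z\phi''(z)\le2T_P+\sum\kappa e\le M_P$. By (9) for $P$, the second derivative of the bracket in (8) is at least

$$-2M_P\dot z_P^2-\phi''(z_P)\dot z_P^2-2M_P|\ddot z_P|\ \ge\ -64M_PX .$$

Where $z\le1/2$ we have $z_P=0$, and the brackets are convex. Where $z>1/2$, they contribute in total at least $-T\dot z^2/2$, and by (7) a further $-\dot s^2/(2T)$ if $s$ lies in one of the intervals. In that case $0<z-s/T<1$, so the second term of (8) contributes

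$$(T\dot z-\dot s)^2/T\ \ge\ \dot s^2/(2T)-T\dot z^2 .$$

The second derivative of $F_Q$ is thus at least $-\frac32T\dot z^2$. This proves (9), and with it the convexity of $F$. Also $|\partial_sF_Q|\le2+\max_P4M_P/\ell_P\le3$.

For the last claim, take a line of unit speed in $\mathbf R^n$. The inputs satisfy

$$|\dot z_P|\le4|\dot z_Q|+2/\ell_P,\qquad|\ddot z_P|\le32\dot z_Q^2+8/\ell_P^2+4|\ddot z_Q| .$$

By (7), $M_P\le\min\{M_Q/512,\ \ell_P/256,\ \ell_P^2/128\}$. Induction from the root gives $M_Q|\dot z_Q|\le1$ and $M_Q|\ddot z_Q|\le1$ for every block. When (8) is expanded, $F$ has at most $2b^m(b+5)$ nonlinear terms, each with second derivative at most $10$ in absolute value. The terms of $W$ act on distinct coordinates, with curvature at most $g^2\le Cb^9$. The claim follows. ∎

## §4 Analysis of the resisting procedure

Fix a descent rule on $\mathbf R^n$, with $n\ge1+(N+1)(2b+7)$. We run it for $N$ steps on $\Phi$ from $x^0=0$, enlarging the tree as we go. The aim is that a rule taking short steps wastes them, while a rule taking a longer step lands at the start of a new block.

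A block born at $x^i$ has *age* $\lambda_i+\dots+\lambda_{k-1}$ at $x^k$. It is *dead* if $s\ge T$ and all its traps are dead, and *live* otherwise. Each block also has a *level*.

*Initialization:* The tree consists of the root, born at $x^0$, with level $m$ and scale

$$\Lambda_*=(4000D)^{m-1}\,b^{m^2+3m-2}.$$

*Iterative step:* Obtain $\lambda_k$ and $x^{k+1}$ from the rule and the current $\Phi$. Let $Q$ be the live block of lowest level at $x^k$, if there is one. Denote its level by $j$, its scale by $\Lambda$ and its clock by $s$. Suppose that:

a) $j\ge2$, and $Q$ has age at most $T/4$ at $x^{k+1}$;

b) every earlier child of $Q$ has age at least $\Lambda$ at $x^{k+1}$;

c) either $\lambda_k\ge\Lambda$, or else $\lambda_k\ge\Lambda b^{1-j}$ and $W(x^{k+1})=0$.

Then $Q$ receives a child $P$ of level $j-1$, born at $x^{k+1}$ on unused coordinates, with

$$\Lambda_P=\frac{\lambda_k^2}{4000Db^3\Lambda},\qquad I_P=(s^k,s^{k+1}). \tag{10}$$

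Otherwise the tree is unchanged.

**Proposition 3.** *i) The tree remains admissible, and every scale is at least $b^{m+1}\ge Nb$. Adding a block does not change the earlier records. From its birth on, each block has input $1$, and its traps move as in Proposition 1.*

*ii) The live blocks at $x^k$ lie on one branch of the tree, and $\|\nabla F(x^k)\|^2\le D$.*

*iii) For $k<N$,*

$$W(x^{k+1})+\sum_{\text{traps pressed at }x^k}\sigma(\zeta^{k+1})\ \le\ W(x^k)+D\lambda_k . \tag{11}$$

**Proof:** We argue by induction on $k$.

i) Once the parent's clock has reached the right end of $I_P$, the input $z_P$ equals $1$ and has zero gradient. So the traps of the existing blocks move independently, and each clock advances by $\lambda_k[\sigma'(T-s)+\sigma'(1-s/T)]$. Clocks never move back, and their speed lies in $[1,2]$ up to age $T/4$. Hence the intervals in (10) are disjoint, lie in $(0,T/2)$, and have $\ell_P\ge\lambda_k$. Since $M_P=30\lambda_k^2/(4000T)$, (7) holds.

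By (c), $\Lambda_P\ge\Lambda/(4000Db^{2j+1})$. As $\sum_{j=2}^m(2j+1)=m^2+2m-3$, all scales are at least $b^{m+1}$.

The terms added with $P$ vanish on the subspace $y_P=0$, which contains all earlier halflines. At $x^0,\dots,x^k$ we also have $z_P=0$, so their derivatives with respect to $y_P$ vanish, because $\sigma'(0)=0$. Thus the records are unchanged.

ii) A new block is a child of the lowest live block, and dead blocks stay dead. So the live blocks lie on one branch, and there are at most $m$ of them. By (6), each contributes at most $4+5$ to $\|\nabla F(x^k)\|^2$. Dead blocks contribute $0$, and $x_1$ contributes $1$.

iii) Put $x'=x^k-\lambda_k\nabla F(x^k)$. Convexity and (ii) give $F(x')\ge F(x^k)-D\lambda_k$. The point $x^{k+1}$ differs from $x'$ only in the coordinates $q$ of the traps pressed at $x^k$, and these traps have $\zeta\le0$ at $x'$. Hence $F(x^{k+1})-F(x')$ is the sum in (11). Now use $\Phi(x^{k+1})\le\Phi(x^k)$. ∎

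By (i), $x^0,\dots,x^N$ are exactly the iterates of the rule on the final function $\Phi$. Call an iterate *calm* if every trap has $w<1$ there. At a calm iterate $W\le m(b+3)/2$, which is smaller than every scale.

**Proposition 4.** *Let $Q$ be a block of scale $\Lambda$, with ages $t$ at $x^k$ and $t'$ at $x^{k+1}$.*

*i) If $t\le T/2$, then $W(x^k)\le R_0\Lambda/5$ and $\lambda_k\le4\Lambda$. Consequently every child $P$ satisfies $4\Lambda_P<M_P\le\Lambda$.*

*ii) If $t\le T/2$ and $Q$ has no live descendant at $x^k$, then every trap pressed at $x^k$ is light. If in addition $x^k$ is not calm, then $\lambda_k<\Lambda$.*

*iii) If $t'>2\Lambda$, the left side of (11) is at most $\Lambda+Dt'$.*

**Proof:** We proceed from the root downwards and include in the induction the following property, which is trivial for the root:

(S) At the birth of $Q$, $W\le R_0\Lambda/10$, and every pressed trap is light and has $\zeta\ge-R_0\Lambda/10$.

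i) By (S) and (11), $W(x^k)\le R_0\Lambda/10+DT/2\le R_0\Lambda/5$. Apply Proposition 1(iv) to the light trap with $e=(\lceil t/\Lambda\rceil+1)\Lambda$. It gives $w^{k+1}\ge R_0(\lambda_k-3\Lambda)$. By (11),

$$R_0(\lambda_k-3\Lambda)-\tfrac12\le R_0\Lambda/5+D\lambda_k,$$

so $\lambda_k\le4\Lambda$. The claim about children follows from (10).

ii) The block $Q$ is live at $x^k$, since its clock has not yet reached $T$. So a pressed trap belongs to $Q$ or to an ancestor. All steps since the birth of $Q$ have length at most $4\Lambda$. By Proposition 1(ii), none of them is a contact for a trap of an ancestor or for a heavy trap of $Q$.

A pressed trap of an ancestor has therefore been pressed since the birth of $Q$, and (S) applies to it. A pressed trap of $Q$ is light, with $\zeta\ge-4\Lambda$. In both cases the trap is light and has $\zeta\ge-R_0\Lambda/10$. If it has $w\ge1$, then (4) and (11) give

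$$R_0\lambda_k-R_0\Lambda/10-\tfrac12\le R_0\Lambda/5+D\lambda_k,$$

so $\lambda_k<\Lambda$.

We now verify (S) for a child $P$ born at $x^{k+1}$. This is trivial if $W(x^{k+1})=0$. Otherwise $\lambda_k\ge\Lambda$, so $x^k$ is calm by (ii). By (11) and (10),

$$W(x^{k+1})\le\Lambda+4D\Lambda\le5D\Lambda\le R_0\Lambda_P/10 .$$

The traps pressed at $x^k$ are released, because $w^+=w(1-g^2\lambda_k)<0$. So a trap pressed at $x^{k+1}$ has just made a contact. It is therefore a light trap of $Q$, with $\zeta\ge-4\Lambda\ge-R_0\Lambda_P/10$.

iii) We claim that, from the birth of $Q$, each iterate preceding the first calm one has age at most $\Lambda$ and starts a step shorter than $\Lambda$.

Let $x^i$ be such an iterate, and assume the claim for the preceding ones. Then $Q$ has no child, by (c), and no contact has occurred since its birth. A trap with $w\ge1$ at $x^i$ has thus had $w\ge1$ throughout, and is light by (S). Its $w$ started at no more than $R_0\Lambda/10+\frac12$ and has decreased at the rate $g^2\ge R_0$. So the age at $x^i$ is at most $\Lambda$, and (ii) gives $\lambda_i<\Lambda$. This proves the claim.

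Consequently, if $t'>2\Lambda$, there is a calm iterate between the birth of $Q$ and $x^k$, inclusive. Summing (11) from that iterate gives (iii). ∎

The next result says that a child delays its next sibling by only a bounded multiple of the parent's scale.

**Proposition 5.** *There is an integer $K$, depending only on $m$, with the following property. If $P$ is a child of a block $Q$, then $P$ and all its descendants are dead at every iterate at which $P$ has age greater than $K\Lambda_Q$.*

**Proof:** Unless stated otherwise, ages, $\Lambda$ and $T$ refer to $P$. The argument of Proposition 1(iii), applied to $T-s$, shows that $s\ge T$ at ages greater than $T+\Lambda$.

*Light traps.* For $e\in\{2T,8T,27DbT\}$ we claim that

$$\text{a step starting at age at most }e-\Lambda\text{ ends at an age }t'\le3e. \tag{12}$$

Indeed, if $t'>3e$, then Propositions 1(iv) and 4(iii), applied to the heavy trap with parameter $e$, give $4D(t'-2e)-\frac12\le\Lambda+Dt'$. This is impossible.

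Now follow a light trap, using Proposition 1(ii), (iii).

- It first runs at ages at most $T+\Lambda$. By (12), the next iterate has age at most $6T$.
- If it is not dead there, it is pressed with $w\le6R_0T$, and it remains pressed only at ages at most $7T$. By (12), the next iterate has age at most $24T$.
- If it is not dead there, it is running, with $\zeta\le25DT$ by Proposition 4(iii). It keeps running only at ages at most $24T+25DbT+\Lambda\le26DbT$.

By (12), the steps starting in this last period have length at most $81DbT<100Db^2\Lambda=H\Delta$. So no second contact occurs. All light traps are dead at ages greater than $26DbT$, and $26DbT\le M_P\le\Lambda_Q$.

*Heavy traps.* Fix a heavy trap of $P$. Consider the steps that start while it is not dead and $Q$ has age at most $T_Q/2$. Each has length at most $4\Lambda_Q\le b^{m^2+3m}$. Since $H\ge b$, Proposition 1(ii) allows at most $m^2+3m$ contacts among them. These steps therefore split into at most $2(m^2+3m)+1$ periods, during each of which the trap stays running or stays pressed.

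By Proposition 1(ii), (iii), the steps starting in one period have total length at most

$$\max\{e,\,16D\Lambda_Q\}+Nb+4\Lambda_Q\le17D\Lambda_Q .$$

Put $K=17D(2m^2+6m+1)$. The steps considered have total length at most $K\Lambda_Q$, which is less than $T_Q/4$ for large $b$. As $P$ was born when $Q$ had age at most $T_Q/4$, they end before $Q$ has age $T_Q/2$. So they end because the trap dies or because $x^N$ is reached.

*Descendants.* The children of $P$ are born at ages at most $T/4$. By induction on the level, all descendants are dead at ages greater than $T/4+K\Lambda$, and this number is at most $\Lambda_Q$. ∎

**Proposition 6.** *Let $c=1/(5(K+13))$. If a block of level $j$ has age at least $T/4$ at $x^N$, then at least $(cb)^j$ steps start while its age lies in $[0,T/4)$.*

**Proof:** For $j=1$, Proposition 4(i) gives at least $b/16$ steps.

Let $j\ge2$ and call the block $Q$. The interval $[0,T/4)$ contains at least $cb$ disjoint half-open windows of length $(K+13)\Lambda$. It suffices to find $(cb)^{j-1}$ steps starting in each. Fix a window, and measure the age of $Q$ from its left end in units of $\Lambda$.

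Suppose a child $P$ is born at an age in $[0,K+12]$. Since $T_P/4\le\Lambda$, the induction hypothesis for $P$ supplies the required steps.

Suppose no child is born at such an age. By Proposition 5, $Q$ is the lowest live block at all ages in $[K,K+12]$. A step starting in $[K,K+8]$ ends by age $K+12$ and satisfies (a) and (b), so it must violate (c). In particular it is shorter than $\Lambda$, and is not a contact for any trap.

The first iterate of age at least $K$ has age at most $K+4$. By Proposition 4, the traps pressed there are light, with $w\le R_0\Lambda/5+\frac12\le g^2\Lambda$. By Proposition 1(iii), none of them remains pressed beyond age $K+6$.

Hence the steps starting in $(K+6,K+8]$ end at points where $W=0$. As they violate (c), each is shorter than $\Lambda b^{1-j}$. The first of them starts before age $K+7$, so their total length exceeds $\Lambda$. There are therefore more than $b^{j-1}$ of them. ∎

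**Proposition 7.** *Let $N<(cb)^m$ and $r=Db\Lambda_*$. The final function satisfies $\Phi(x^k)\ge-r/4$ for $k\le N$. Moreover, $\|\nabla\Phi\|\le Cb^5$ on each halfline $\{x^k-\lambda\nabla\Phi(x^k):\lambda\ge0\}$ with $k<N$.*

**Proof:** Proposition 6 for the root gives $\sum_{i<N}\lambda_i<b\Lambda_*/4$. The function $W$ depends only on the coordinates $q$, and $\partial_qF\le0\le\partial_qW$ everywhere. So $\nabla F(0)^t\nabla W(x^i)\le0$. By convexity and Proposition 3(ii),

$$\Phi(x^k)\ge F(x^k)\ge\nabla F(0)^tx^k\ge-D\sum_{i<k}\lambda_i\ge-r/4 .$$

On the halfline from $x^k$, the blocks already born keep the input $1$. The dead ones contribute nothing to $\nabla\Phi$. Each of the at most $m$ live ones contributes at most $Cb^{10}$ to $\|\nabla\Phi\|^2$, because it has $b+3$ traps and $g^2\le Cb^9$.

A block born after $x^k$ has all its coordinates equal to $0$ on the halfline. If its parent is also born after $x^k$, its input is $0$ and it contributes nothing. Otherwise its parent is live at $x^k$. By (a) and (b) there are at most $mb$ blocks of this last kind, and by Proposition 2 and (6) each contributes at most $9+5$. ∎

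## §5 Convergence Analysis

Write $E_k=f(x^k)-f^*$ and $g_k=\nabla f(x^k)$. From (1),

$$f(y)\le f(x)+\nabla f(x)^t(y-x)+\frac{\|y-x\|^{1+\nu}}{1+\nu}. \tag{13}$$

From (2) and convexity,

$$\|x^{k+1}-x^*\|^2\le\|x^k-x^*\|^2-2\lambda_kE_k+\lambda_k^2\|g_k\|^2. \tag{14}$$

We begin with the benchmark. Its rate is known (cf. [**11**]), and we include the proof for completeness.

**Proposition 8.** *On $\mathcal P_\nu(n)$, Algorithm C satisfies $\min_{k<N}E_k\le(3/N)^{(1+\nu)/2}$.*

**Proof:** Minimizing the right side of (13) over $y$ gives $E_k\ge\frac\nu{1+\nu}\|g_k\|^{(1+\nu)/\nu}$, and hence $\|g_k\|^2\le3E_k^{2\nu/(1+\nu)}$. If $E_k>(3/N)^{(1+\nu)/2}$, then $\lambda_k\|g_k\|^2\le E_k$. By (14), the squared distance to $x^*$ then falls by at least $\lambda_kE_k>1/N$. This cannot happen $N$ times. ∎

**Theorem 1.** *Fix $\nu\in(0,1)$ and the parameters $\psi,\delta_1,\delta_2$ of Algorithm B.*

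*i) There is $C_1$ such that $E_N\le C_1N^{-\nu}$ on $\mathcal P_\nu(n)$, for all $n$, all $N\ge1$ and all first trial steps.*

*ii) If the first trial step is constant, there is $c_1>0$ such that for every large $N$ some pair in $\mathcal P_\nu(2)$ has $E_N\ge c_1N^{-\nu}$.*

**Proof:** The hypotheses on $\psi$ provide $\mu>0$, $u_0>0$ and $\alpha\in(0,1)$ such that $\psi(u)\ge\mu u^2$ on $[0,\delta_2]$ and $\psi(u)\le\alpha u$ on $[0,u_0]$.

i) By (13), $E_0\le1$. As in [**4**], (3) gives $\sum\lambda_k^2\|g_k\|^2\le1/\mu$. Put $\rho^2=1+1/\mu$. Summing (14), we obtain $\|x^k-x^*\|\le\rho$ and $2\sum\lambda_kE_k\le\rho^2$. In particular $\|g_k\|\ge E_k/\rho$.

By (13), the test (3) accepts every $u\le\min\{u_0,(1-\alpha)^{1/\nu}\|g_k\|^{(1-\nu)/\nu}\}$. Since $E_k\le1$, it follows that $\lambda_k\ge c_2E_k^{(1-\nu)/\nu}$ for a constant $c_2>0$. Hence $NE_N^{1/\nu}\le\sum E_k^{1/\nu}\le\rho^2/(2c_2)$.

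ii) Let $\lambda\le u_0$ be one of the numbers $\bar\lambda2^{-j}$, $j\ge0$. Put $\varepsilon=1/(4N\lambda)$, $\eta=(1-\alpha)\varepsilon$ and $\beta=\lambda\eta/2=(1-\alpha)/(8N)$. Let $v$ be the even convex function with $v(0)=0$ whose derivative interpolates linearly the values $0,\ \eta,\ 5\varepsilon/(1-\alpha)$ at $0,\ \beta,\ 2\beta$, and is constant beyond $2\beta$. Take

$$f(x)=\tfrac\varepsilon4\,\sigma(2-4x_1)+v(x_2),\qquad x^0=(0,\beta).$$

Consider a point with $x_1+\lambda\varepsilon\le1/4$ and $|x_2|=\beta$. A trial step $u\ge2\lambda$ changes $f$ by at least

$$-u\varepsilon^2+\frac{5\varepsilon}{1-\alpha}(u\eta-3\beta)\ge u\varepsilon^2/4>0,$$

so it is rejected. The trial step $\lambda$ reverses the sign of $x_2$ and lowers $f$ by $\lambda\varepsilon^2\ge\alpha\lambda(\varepsilon^2+\eta^2)$, so it is accepted. Thus $x_1^N=1/4$ and $E_N\ge\varepsilon/8$.

The minimizer $(1/2,0)$ is within distance $1$ of $x^0$. The Hölder constant of $\nabla f$ is at most $4\varepsilon+10\varepsilon\beta^{-\nu}/(1-\alpha)\le C_2N^{\nu-1}/\lambda$, where $C_2$ depends only on $\alpha$. For large $N$ we can choose $\lambda$ in $[C_2N^{\nu-1},2C_2N^{\nu-1})$. Then (1) holds and $E_N\ge N^{-\nu}/(64C_2)$. ∎

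We come to the main result.

**Theorem 2.** *For each integer $m\ge2$ there are $c_m>0$ and $N_m$ with the following property. Let $0<\nu<1$, $N\ge N_m$ and $n\ge N^2$. For every descent rule on $\mathbf R^n$ there is a pair $(f,0)\in\mathcal P_\nu(n)$ whose iterates satisfy*

$$f(x^N)-f^*\ \ge\ c_mN^{-\gamma},\qquad\gamma=\frac{5+\nu(m^2+4m+2)}m . \tag{15}$$

*For $m=\lceil\sqrt{5/\nu}\,\rceil$ we have $\gamma\le2\sqrt{5\nu}+6\nu$. For $m=22$ and $\nu\le1/100$ we have $\gamma<0.49$.*

**Proof:** Let $b=\lceil(N+1)^{1/m}/c\rceil$, with $c$ as in Proposition 6. For large $N$, all requirements of §3 and §4 on $b$ and $n$ are met, and $N<(cb)^m$. Let

$$L=Cb^{m+8},\qquad G=Cb^5,\qquad r=Cb^{m^2+3m-1}$$

be the quantities in Propositions 2 and 7. Put $A=(L+G^2)^\nu(2G)^{1-\nu}$. None of these numbers depends on the rule.

We first transfer the given rule to the scale of $\Phi$. Suppose that a record of $\Phi$ has $\Phi(x^i)+r\ge1$ at all its iterates. It then determines the record, at the points $x^i/r$, of

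$$\tilde f(x)=\frac{\sigma(\Phi(rx)+r)}{Ar^{1+\nu}} .$$

If the given rule answers $\lambda$ to that record, we answer $\lambda r^{1-\nu}/A$. To all other records we answer $0$. This is a descent rule, because $\sigma$ is strictly increasing on $\mathbf R_+$.

Apply the procedure of §4 to it, obtaining $\Phi$ and $x^0,\dots,x^N$. By Proposition 7, $\Phi(x^k)+r\ge3r/4\ge1$ throughout. So the points $x^k/r$ are the iterates of the given rule on $\tilde f$.

It remains to bound the gradient away from the search halflines. Let

$$h(x)=\inf_y\{\Phi(y)+G\|x-y\|\}.$$

Since $\|\nabla\Phi(0)\|\le G$, the function $h$ is finite, convex and $G$-Lipschitz, and $h\le\Phi$. Its conjugate is $\Phi^*$ plus the indicator function of the ball of radius $G$, and so is $1/L$-strongly convex. Hence $\nabla h$ is $L$-Lipschitz.

At a point where $\|\nabla\Phi\|\le G$, the tangent affine function of $\Phi$ also minorizes $h$, so $h$ and $\Phi$ have the same value and gradient there. By Proposition 7, this holds on all the search halflines. Therefore the given rule has the same iterates $x^k/r$ on the convex function

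$$f(x)=\frac{\sigma(h(rx)+r)}{Ar^{1+\nu}} .$$

The gradient of $\sigma(h+r)$ is bounded by $G$ and is $(L+G^2)$-Lipschitz. It is thus $\nu$-Hölder with constant $A$, and $f$ satisfies (1). At the first unit vector $e_1$ we have $h(re_1)\le\Phi(re_1)=-r$, so $f(e_1)=0=f^*$. Hence $(f,0)\in\mathcal P_\nu(n)$.

The error at the last iterate is at least

$$\frac{\sigma(3r/4)}{Ar^{1+\nu}}\ \ge\ \frac1{2Ar^\nu}\ \ge\ C^{-1}\,b^{-5(1-\nu)-\nu(m^2+4m+7)} .$$

Since $b\le CN^{1/m}$, this gives (15).

If $m=\lceil\sqrt{5/\nu}\,\rceil$, then $5/m\le\sqrt{5\nu}$ and $\nu(m+4+2/m)\le\sqrt{5\nu}+6\nu$. If $m=22$ and $\nu\le1/100$, then $\gamma\le10.74/22<0.49$. ∎

## §6 Final Remarks

Let $\gamma^*(\nu)$ be the supremum of the exponents $\gamma$ for which descent rules can guarantee $f(x^N)-f^*=O(N^{-\gamma})$ on $\mathcal P_\nu(n)$, uniformly in $n$. Theorems 1 and 2 give

$$\nu\le\gamma^*(\nu)\le2\sqrt{5\nu}+6\nu .$$

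In particular, there is no single power $p$ such that descent rules reach accuracy $\varepsilon$ in $O(\varepsilon^{-p})$ steps, uniformly in the dimension, for every $\nu>0$. This holds even if the rule and the implied constant depend on $\nu$. Once increases of $f$ are allowed, $p=2$ works by Proposition 8. So the deterioration of the rate of Algorithm B as $\nu\to0$ cannot be removed by changing $\psi$ or the search along the halfline.

We have not determined the order of $\gamma^*(\nu)$ between $\nu$ and $\sqrt\nu$, and we have not tried to optimize the numerical constants or the threshold $1/100$.

Theorem 2 is a worst-case statement, in which the function depends on the rule and on $N$. It does not cover fixed dimension, randomized rules, or rules that use the full gradient vector at points other than the iterates. Directional derivatives along the search halfline are covered, since they are determined by $\varphi_k$.
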